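# A short global convergence proof for the Conn–Gould–Toint primal-dual algorithm with Armijo constant below one half

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the global convergence theorem of Conn, Gould and Toint (1996) for a primal-dual method that minimizes a non-convex function subject to bounds and linear equations. The assumptions on the problem and the conclusions are the original ones. Two requirements on the algorithm, both needed by the original argument, are made explicit: the Armijo constant is below one half, and the threshold in the matrix modification applies to the positive eigenvalues of the augmented matrix. Examples show that the theorem is false if either is dropped. The first becomes unnecessary once one test is deleted from the algorithm.

## 1 Introduction: the problem and the algorithm

### 1.1 The problem

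This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1.1}$$

where $x\in\mathbf R^n$, the matrix $A$ is $m\times n$, and $f$ need not be convex. Conn, Gould and Toint (1996), hereafter CGT, proposed an interior point method for (1.1) whose starting point may violate $Ax=b$. Their Theorem 7 states that the first-order optimality residuals tend to zero along the iterations at which the barrier parameter is reduced.

Their proof, the only one known to us, rests on six lemmas. We keep its outer plan, which is to show that the barrier parameter cannot remain constant, and shorten each of its parts.

- One Schur complement replaces the eigenvalue perturbation arguments of their Lemmas 1 and 2.
- The descent inequality itself bounds the steps, so the range-space and null-space estimates of their Lemma 4 disappear.
- One Taylor formula covers the whole linesearch analysis, and no separate cases are needed for the two kinds of search direction.
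- A pigeonhole argument on sign patterns bounds the penalty parameter. It replaces the study of bounded and unbounded multiplier components in their Lemma 6, and needs no bound on the primal iterates.

The theorem as printed is false for some of the algorithmic choices that the report allows. Section 1.5 gives the corrections and Section 4 the counterexamples. We have not consulted the later version of the report (Conn, Gould and Toint, 2000), so all comparisons and corrections refer to the 1996 text.

Most of our tools are classical. The inertia formula for Schur complements is that of Haynsworth (1968); see Gould and Simoncini (2008) for the spectra of saddle point matrices with indefinite leading blocks. The linesearch estimates follow Armijo (1966) and Dennis and Moré (1977). Comparing the iterates with a strictly feasible point is an idea of CGT, and our use of finitely many sign patterns is in the spirit of the error bound of Hoffman (1952). Related multiplier bounds were obtained by Mizuno, Todd and Ye (1995) for linear programs, and by Haeser, Hinder and Ye (2017) for nonlinear programs with convergent primal iterates. Forsgren and Gill (1998) and Conn, Gould, Orban and Toint (2000) study other primal-dual methods for non-convex problems.

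We write $g$ and $H$ for the gradient and Hessian of $f$, $e$ for the vector of ones, $[x]_i$ for a component of $x$, and $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$. Norms are Euclidean, and a subscript $k$ denotes a value at iteration $k$. The assumptions of CGT are in force throughout:

**AS1.** $f$ is of class $C^2$;

**AS2.** for each $\mu>0$, $f(x)-\mu\sum_i\log[x]_i$ has a finite lower bound on $\{x>0\}$;

**AS3.** $g$ and $H$ are bounded on $\{x>0\}$;

**AS4.** $A$ has rank $m$;

**AS5.** $Ax_\odot=b$ for some $x_\odot>0$.

### 1.2 The search directions

Let $r_0=Ax_0-b$. Infeasibility is measured by a scalar $\xi_k\ge0$, with $\xi_0=1$ and $Ax_k-b=\xi_kr_0$, and we put $v=(x,\xi)$. Given $x_k,z_k>0$, a barrier parameter $\mu_k$ and a penalty parameter $\rho_k$, a direction $\Delta v_k=(\Delta x_k,\Delta\xi_k)$ and a multiplier $y_{k+1}$ are computed from

$$G_k\Delta x_k+A^Ty_{k+1}=-g_k+\mu_kX_k^{-1}e,\qquad A\Delta x_k=\Delta\xi_k\,r_0, \tag{1.2}$$

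and one more equation. For the *primal-dual direction* this is

$$\Delta\xi_k=-\xi_k, \tag{1.3}$$

and for the *Newton direction* it is

$$\rho_k(1+\xi_k+\Delta\xi_k)=\langle r_0,y_{k+1}\rangle. \tag{1.4}$$

In both cases

$$G_k=H_k+X_k^{-1}Z_k+\Delta G_k,\qquad \Delta G_k\succeq0,\qquad \|\Delta G_k\|\le\kappa\|H_k+X_k^{-1}Z_k\|+\lambda, \tag{1.5}$$

for constants $\kappa\ge1$ and $\lambda\in(0,1)$. The modification $\Delta G_k$ is chosen so that

$$K_k=\begin{pmatrix}G_k&A^T\\A&0\end{pmatrix}\ \text{ has $m$ negative eigenvalues and $n$ eigenvalues}\ \ge\lambda. \tag{1.6}$$

Such a choice always exists: (1.5) permits $G_k\succeq\lambda I$, which with AS4 implies (1.6).

### 1.3 The merit function and the step

The merit function is

$$\phi(v,\mu,\rho)=f(x)+\tfrac12\rho(\xi+1)^2-\mu\sum_{i=1}^n\log[x]_i. \tag{1.7}$$

Its rate of decrease along $\Delta v_k$ is $D_k=-\langle\nabla_v\phi(v_k,\mu_k,\rho_k),\Delta v_k\rangle$, and the descent is regarded as sufficient if

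$$D_k\ge\tfrac12\lambda\|\Delta v_k\|^2. \tag{1.8}$$

Let $\bar\alpha_k$ be the largest $\alpha\in(0,1]$ such that

$$x_k+\alpha\Delta x_k\ge\omega(\mu_k)\,x_k\qquad\text{and}\qquad\xi_k+\alpha\Delta\xi_k\ge0. \tag{1.9}$$

The stepsize $\alpha_k$ is the first $\alpha$ among $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\ldots$ that satisfies

$$\phi(v_k+\alpha\Delta v_k,\mu_k,\rho_k)\le\phi(v_k,\mu_k,\rho_k)-\eta\alpha D_k. \tag{1.10}$$

### 1.4 The algorithm

**Step 0.** Choose constants $\beta,\eta,\nu_1,\sigma,\bar\omega\in(0,1)$, $\theta^{\rm DF},\theta^{\rm PF}>0$, $\delta,\nu_2>1$ and $\theta^{\rm C}\in(1,1/\sigma)$. Choose $x_0,z_0>0$, $\mu_0>0$, $\omega(\mu_0)\in(0,\bar\omega]$ and $\rho_0\ge\rho_{\min}=\lambda+2\|r_0\|^2/\lambda$. Put $\xi_0=1$ and $k=0$.

**Step 1.** Form $G_k$ and compute the primal-dual direction and its multiplier.

**Step 2.** Keep them if $\xi_k=0$ or (1.8) holds. Otherwise replace them by the Newton direction and its multiplier.

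**Step 3.** Put $v_{k+1}=v_k+\alpha_k\Delta v_k$.

**Step 4.** Compute

$$\hat z_{k+1}=X_k^{-1}(\mu_ke-Z_k\Delta x_k). \tag{1.11}$$

Take $z_{k+1}=\hat z_{k+1}$ if this vector lies in the box

$$\Big[\nu_1\min(e,z_k,\mu_kX_{k+1}^{-1}e),\ \max(\nu_2e,z_k,\nu_2\mu_k^{-1}e,\nu_2\mu_kX_{k+1}^{-1}e)\Big], \tag{1.12}$$

where all operations are componentwise. Otherwise let $z_{k+1}$ be any point of the box.

**Step 5.** Perform the tests

$$\|g_{k+1}+A^Ty_{k+1}-z_{k+1}\|\le\theta^{\rm DF}\mu_k, \tag{1.13}$$

$$\langle x_{k+1},z_{k+1}\rangle\le n\theta^{\rm C}\mu_k, \tag{1.14}$$

$$\xi_{k+1}\le\theta^{\rm PF}\mu_k. \tag{1.15}$$

(a) If all three hold, put $\mu_{k+1}=\sigma\langle x_{k+1},z_{k+1}\rangle/n$, and choose $\rho_{k+1}\ge\rho_{\min}$ and $\omega(\mu_{k+1})\in(0,\bar\omega]$.

(b) If only (1.15) fails, the Newton direction was used, and

$$\alpha_k\ge\xi_k/(1+\xi_k), \tag{1.16}$$

put $\mu_{k+1}=\mu_k$ and $\rho_{k+1}=\delta\rho_k$.

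(c) Otherwise leave both parameters unchanged.

Then increase $k$ by one and return to Step 1.

### 1.5 Comments on the algorithm

1. Two misprints have been corrected. The statement of the algorithm in CGT omits the square in $\rho_{\min}$ and has $-A^Ty_{k+1}$ in (1.13). The intended forms appear in their (1.42) and (2.77).

2. CGT use $\lambda$ in two senses. In their Lemma 2, from which they derive descent, it bounds the positive eigenvalues of $K_k$ from below, as in (1.6). In their Section 1.5 it only bounds those of $G_k$ restricted to the null space of $A$. The theorem is false under this weaker reading (Section 4.2).

3. CGT allow every $\eta\in(0,1)$, but the proof of their theorem passes from $\bar\alpha_k=1$ to $\alpha_k=1$ without checking (1.10). We justify this step for $\eta<\frac12$, which includes their suggested value $10^{-4}$. The theorem is false for every $\eta\ge\frac12$ (Section 4.1).

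### 1.6 Properties of the algorithm

Define the quadratic form $Q_k(s,t)=\langle s,G_ks\rangle+\rho_kt^2$ on $\mathbf R^n\times\mathbf R$.

**Lemma 1.** *Every iteration is well defined, and the direction selected in Step 2 satisfies (1.8). If it is the Newton direction, then $D_k=Q_k(\Delta v_k)$.*

**Proof.** By (1.6), $K_k-\lambda I$ has exactly $m$ negative eigenvalues, as does its trailing block $-\lambda I$. By Sylvester's law of inertia, the Schur complement $G_k-\lambda I+A^TA/\lambda$ has none. Since $\rho_k\ge\rho_{\min}$, it follows that

$$Q_k(s,t)\ge\lambda\|s\|^2+\big(\rho_k-\|r_0\|^2/\lambda\big)t^2\ge\lambda\|(s,t)\|^2\qquad\text{whenever }As=tr_0. \tag{1.17}$$

The primal-dual direction exists because $K_k$ is nonsingular. The Newton equations are the optimality conditions for minimizing $\langle\nabla_v\phi,(s,t)\rangle+\frac12Q_k(s,t)$ subject to $As=tr_0$, so they have a unique solution by (1.17) and AS4.

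Taking the inner product of the first equation of (1.2) with $\Delta x_k$ gives

$$D_k=Q_k(\Delta v_k)+\Delta\xi_k\big[\langle r_0,y_{k+1}\rangle-\rho_k(1+\xi_k+\Delta\xi_k)\big]. \tag{1.18}$$

The last term vanishes for the Newton direction, and for the primal-dual direction when $\xi_k=0$. In these cases (1.17) gives (1.8), and in the remaining case Step 2 has tested it. Hence $D_k>0$ or $\Delta v_k=0$, and the linesearch terminates. □

## 2 Global convergence

We show that, if the barrier parameter stopped changing, the penalty parameter could neither change infinitely often nor settle.

**Lemma 2.** *If $\mu_k=\mu$ for all large $k$, then $\rho_k$ is constant for all large $k$.*

**Proof.** Otherwise Step 5(b) is executed for all $k$ in an infinite set $J$ on which $\mu_k=\mu$, and $\rho_k\to\infty$. For $k\in J$, the failure of (1.15), together with (1.4) and (1.16), gives

$$\theta^{\rm PF}\mu<\xi_{k+1}=\xi_k-\alpha_k(1+\xi_k)+\frac{\alpha_k}{\rho_k}\langle r_0,y_{k+1}\rangle\le\frac{\alpha_k}{\rho_k}\langle r_0,y_{k+1}\rangle.$$

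As $0<\alpha_k\le1$, we obtain

$$\langle r_0,y_{k+1}\rangle\to+\infty\qquad(k\in J). \tag{2.1}$$

There are finitely many sign patterns in $\mathbf R^n$. Passing to an infinite subset of $J$, we may therefore assume that the vectors $x_{k+1}-x_\odot$, $k\in J$, all have the same one. Fix $j\in J$ and put

$$w=(x_{j+1}-x_\odot)/\xi_{j+1},$$

so that $Aw=r_0$. If $[w]_i>0$, then $[x_{k+1}]_i>[x_\odot]_i$ for every $k\in J$, and (1.14) gives $[z_{k+1}]_i\le n\theta^{\rm C}\mu/[x_\odot]_i$. Since $z_{k+1}>0$, it follows that $\langle w,z_{k+1}\rangle$ is bounded above on $J$. Moreover, $A^Ty_{k+1}-z_{k+1}$ is bounded on $J$, by (1.13) and AS3. Thus

$$\langle r_0,y_{k+1}\rangle=\langle w,z_{k+1}\rangle+\langle w,A^Ty_{k+1}-z_{k+1}\rangle$$

is bounded above on $J$, contradicting (2.1). □

**Lemma 3.** *If $\eta<\frac12$, then $\mu_k$ and $\rho_k$ cannot both be constant for all large $k$.*

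**Proof.** Suppose that $\mu_k=\mu$ and $\rho_k=\rho$ from some iteration on. Consider only these iterations, and write $\phi(v)$ for $\phi(v,\mu,\rho)$.

*The iterates and directions are bounded.* By AS3, $f(x+e)-f(x)$ is bounded on $\{x>0\}$. Applying AS2 with parameter $2\mu$ at the point $x+e$, we obtain $f(x)\ge2\mu\sum_i\log(1+[x]_i)-C$ for some constant $C$. Hence

$$\phi(v)\ge\mu\sum_{i=1}^n\log\Big([x]_i+2+\frac1{[x]_i}\Big)+\tfrac12\rho(\xi+1)^2-C. \tag{2.2}$$

Since $\phi(v_k)$ is non-increasing, $v_k$ and $X_k^{-1}$ are bounded, and thus so is $\nabla\phi(v_k)$. Then $z_k$ is bounded by (1.12), and $G_k$ by (1.5). By (1.8) and the Cauchy–Schwarz inequality, $\|\Delta v_k\|\le2\|\nabla\phi(v_k)\|/\lambda$ is bounded too.

In view of (1.9), the points $v_k+\alpha\Delta v_k$ with $0\le\alpha\le\bar\alpha_k$ therefore lie in one compact subset of $\{x>0\}$. On this set $g$ and $\nabla^2\phi$ are uniformly continuous, and $\|\nabla^2\phi\|\le M$ for some $M$.

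*The directions tend to zero.* By Taylor's theorem, a stepsize $\alpha\in(0,\bar\alpha_k]$ satisfies (1.10) if and only if

$$\alpha\,\langle\Delta v_k,\nabla^2\phi(\tilde v)\Delta v_k\rangle\le2(1-\eta)D_k, \tag{2.3}$$

where $\tilde v$ is a certain point between $v_k$ and $v_k+\alpha\Delta v_k$. By (1.8), this holds whenever $\alpha\le(1-\eta)\lambda/M$. So any stepsize obtained by backtracking exceeds $\beta(1-\eta)\lambda/M$.

Stepsizes determined by the first bound in (1.9) are also bounded away from zero, because $X_k^{-1}\Delta x_k$ is bounded. The second bound determines $\alpha_k$ at most once, because $\xi$ and $\Delta\xi$ vanish afterwards. Thus $\inf_k\alpha_k>0$. Now $\sum_k\alpha_kD_k<\infty$ by (1.10) and (2.2), so (1.8) yields

$$\Delta v_k\to0. \tag{2.4}$$

*Only the feasibility test fails.* From (1.11) and (2.4),

$$X_{k+1}\hat z_{k+1}=X_{k+1}X_k^{-1}(\mu e-Z_k\Delta x_k)\to\mu e.$$

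The box (1.12) contains every $z$ with $\nu_1\mu e\le X_{k+1}z\le\nu_2\mu e$. Hence $z_{k+1}=\hat z_{k+1}$ for large $k$, and $X_kZ_k\to\mu I$. Equations (1.2) and (1.11) then give

$$g_{k+1}+A^Ty_{k+1}-z_{k+1}=g_{k+1}-g_k-(G_k-X_k^{-1}Z_k)\Delta x_k\to0.$$

As $\theta^{\rm C}>1$, both (1.13) and (1.14) hold for large $k$. Step 5(a) would reduce $\mu$, so (1.15) must fail, and $\xi_k>\theta^{\rm PF}\mu$ for large $k$. By (2.4), this rules out (1.3) and makes both bounds in (1.9) inactive. For large $k$, the Newton direction is therefore used and $\bar\alpha_k=1$.

*The unit step is accepted.* We have $\nabla^2\phi(v_k)=\operatorname{diag}(H_k+\mu X_k^{-2},\rho)$, while $\mu X_k^{-2}-X_k^{-1}Z_k\to0$ and $\Delta G_k\succeq0$. Uniform continuity, (2.4) and Lemma 1 thus give

$$\langle\Delta v_k,\nabla^2\phi(\tilde v)\Delta v_k\rangle\le Q_k(\Delta v_k)+o(1)\|\Delta v_k\|^2\le(1+o(1))D_k.$$

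Since $2(1-\eta)>1$, (2.3) holds with $\alpha=1$ for large $k$. Then (1.16) holds and Step 5(b) increases $\rho$, a contradiction. □

The main result, Theorem 7 of CGT with the corrections of Section 1.5, now follows.

**Theorem 4.** *Assume AS1–AS5. Let the iterates be generated by the algorithm of Section 1.4, with $G_k$ satisfying (1.5) and (1.6), and with $\eta<\frac12$. Then $\mathcal K=\{k\mid\mu_k<\mu_{k-1}\}$ is infinite and, as $k\to\infty$ in $\mathcal K$,*

$$X_kZ_k\to0,\qquad\|g_k+A^Ty_k-z_k\|\to0,\qquad\|Ax_k-b\|\to0.$$

**Proof.** The barrier parameter changes only in Step 5(a), where (1.14) gives $\mu_{k+1}\le\sigma\theta^{\rm C}\mu_k$ with $\sigma\theta^{\rm C}<1$. By Lemmas 2 and 3, it changes infinitely often. Hence $\mathcal K$ is infinite and $\mu_k\to0$. For $k\in\mathcal K$, the tests passed at iteration $k-1$ give

$$\|X_kZ_k\|\le n\theta^{\rm C}\mu_{k-1},\qquad\|g_k+A^Ty_k-z_k\|\le\theta^{\rm DF}\mu_{k-1},\qquad\|Ax_k-b\|\le\theta^{\rm PF}\|r_0\|\mu_{k-1},$$

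and the limits follow. □

## 3 Algorithmic variants and further comments

### 3.1 Other matrix modifications

Condition (1.6) and the value of $\rho_{\min}$ were used only to show that the iterations are defined and satisfy (1.8). Thus, for $\eta<\frac12$, the conclusions of Theorem 4 hold for every infinite run in which (1.5) holds and the selected directions satisfy (1.8). In particular, the weaker reading of $\lambda$ is adequate as long as the Newton directions give sufficient descent.

### 3.2 An arbitrary Armijo constant

The restriction on $\eta$ is caused entirely by the test (1.16), which can be omitted.

**Theorem 5.** *If (1.16) is deleted from Step 5(b), then Theorem 4 holds for every $\eta\in(0,1)$, its other hypotheses being unchanged.*

**Proof.** The proof of Lemma 3 now reaches its contradiction before its last part, the only one that uses $\eta<\frac12$. In Lemma 2, (1.16) served only to obtain (2.1). It therefore suffices to show that $\langle r_0,y_{k+1}\rangle\ge\rho_k$ whenever the Newton direction is selected.

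Mark the two directions at such an iteration by PD and N. Put $\tau=\langle r_0,y^{\rm PD}\rangle-\rho_k$ and $(s,t)=\Delta v^{\rm N}-\Delta v^{\rm PD}$. By (1.18), $D^{\rm PD}=Q_k(\Delta v^{\rm PD})-\xi_k\tau$. Since this direction was rejected, (1.17) forces $\tau>0$. Next, (1.2)–(1.4) give

$$\langle r_0,y^{\rm N}\rangle=\rho_k(1+t),\qquad G_ks=A^T(y^{\rm PD}-y^{\rm N}),\qquad As=tr_0.$$

Hence $Q_k(s,t)=t\tau$. By (1.17), $t\ge0$, and so $\langle r_0,y^{\rm N}\rangle\ge\rho_k$. □

## 4 Two counterexamples

We finally show that neither $\eta<\frac12$ nor (1.6) can be dropped from Theorem 4. Both examples satisfy AS1–AS5 and have $n=m=1$, the constraint $x=1$, and $x_0=2$. Thus $r_0=1$ and $\xi_k=x_k-1$. We take

$$\lambda=\nu_1=\tfrac12,\qquad\beta=\tfrac1{10},\qquad\omega(\mu_0)=\bar\omega=\theta^{\rm DF}=\theta^{\rm PF}=\tfrac1{100},\qquad\rho_0=5.$$

While the parameters keep their initial values, the merit function and the Newton direction are

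$$\psi(x)=f(x)+\tfrac52x^2-\mu_0\log x,\qquad\Delta x_k=-\psi'(x_k)/(G_k+5).$$

### 4.1 An Armijo constant of at least one half

Let $\eta\in[\frac12,1)$, $f(x)=x$, $\mu_0=25$ and $z_0=45/4$. Then $G_k=z_k/x_k$ satisfies (1.6) without modification. Put

$$p(x)=-x\psi'(x)=25-x-5x^2,\qquad c_k=\frac{x_kz_k}{25},\qquad u_k=\frac{p(x_k)}{25c_k+5x_k^2},$$

so that the Newton direction is $\Delta x_k=u_kx_k$. We claim that the parameters never change and that

$$x_k\ge2,\qquad u_k>0,\qquad0.9\le c_k\le1-\tfrac23u_k. \tag{4.1}$$

This holds for $k=0$, where $c_0=0.9$ and $u_0=3/42.5$. Assume it at iteration $k$, and note that then $u_k\le u_0<0.1$. The primal-dual direction points uphill, so the Newton direction is selected, with $\bar\alpha_k=1$ and $D_k=u_k^2(25c_k+5x_k^2)$. Since $u_k-\log(1+u_k)>\frac12u_k^2(1-\frac23u_k)\ge\frac12u_k^2c_k$, we have

$$\psi(x_k+\Delta x_k)-\psi(x_k)=-D_k+\tfrac52x_k^2u_k^2+25\big(u_k-\log(1+u_k)\big)>-\tfrac12D_k\ge-\eta D_k.$$

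Hence $\alpha_k\le0.1$. As $\xi_{k+1}>\xi_k\ge1$, both (1.15) and (1.16) fail, and the parameters do not change. Next,

$$x_{k+1}\hat z_{k+1}/25=(1+\alpha_ku_k)(1-c_ku_k)\in[0.9,\ 1-0.8u_k],$$

so $\hat z_{k+1}$ is accepted and $c_{k+1}$ lies in this interval. Finally,

$$0<p(x_k)-p(x_{k+1})=\alpha_ku_k\big(x_k+5x_k^2(2+\alpha_ku_k)\big)<5x_k^2u_k<p(x_k).$$

It follows that $0<u_{k+1}\le u_k/0.9$, whence $\frac23u_{k+1}\le0.8u_k$. This proves (4.1) for $k+1$. Thus $\mathcal K$ is empty and $\|Ax_k-b\|\ge1$ for all $k$.

### 4.2 A threshold on the reduced matrix only

Suppose that (1.6) is replaced by the requirement that $\langle s,G_ks\rangle\ge\lambda\|s\|^2$ whenever $As=0$. This calls for no modification here. Let $\eta\in(0,1)$ be arbitrary, $\mu_0=7$ and $z_0=3$. Choose $f\in C^2$, equal to $x$ outside $[1,4]$, such that

$$\psi(2)=\psi(3),\qquad\psi'(2)=-\psi'(3)=\tfrac16,\qquad f''(2)+\tfrac32=f''(3)+\tfrac23=-\tfrac{31}6.$$

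At $(x_k,z_k)=(2,3)$ and $(3,2)$ the primal-dual direction has $D_k=\frac16$ and $-\frac13$ respectively, and fails (1.8). At both points $G_k+5=-\frac16$, so the Newton direction is $\Delta x_k=1$ at the first and $\Delta x_k=-1$ at the second, with $D_k=-\frac16$. The unit step satisfies (1.9) and (1.10), and Steps 3 and 4 map each point to the other.

By (1.4), $y_{k+1}=5x_{k+1}$, so the residual in (1.13) is

$$\psi'(x_{k+1})+1/x_{k+1}\ge\tfrac16>\theta^{\rm DF}\mu_0.$$

The parameters never change, and the iterates cycle between two infeasible points.

The null space of $A$ can be made non-trivial by adding a variable with linear cost $7$ and a zero column in $A$, started at primal value $1$ and dual value $7$. This variable never moves and the cycle persists.

## 5 Conclusion

Under AS1–AS5, condition (1.6) and $\eta<\frac12$, the global convergence of the CGT algorithm follows from a Schur complement, a pigeonhole argument and a Taylor formula. Neither algorithmic condition can simply be removed from the theorem. Deleting the stepsize test from the penalty update, however, simplifies the method and makes every $\eta\in(0,1)$ admissible.

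## References

L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, **16**, 1–3, 1966.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. A primal-dual algorithm for minimizing a non-convex function subject to bound and linear equality constraints. Report 96/9, Facultés Universitaires ND de la Paix, Namur, 1996. Also Technical Report RAL-TR-96-096, Rutherford Appleton Laboratory.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. Same title. *In* G. Di Pillo and F. Giannessi, eds, 'Nonlinear Optimization and Related Topics', pp. 15–49, Kluwer, Dordrecht, 2000.

A. R. Conn, N. I. M. Gould, D. Orban, and Ph. L. Toint. A primal-dual trust-region algorithm for non-convex nonlinear programming. *Mathematical Programming*, **87**, 215–249, 2000.

J. E. Dennis and J. J. Moré. Quasi-Newton methods, motivation and theory. *SIAM Review*, **19**, 46–89, 1977.

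A. Forsgren and P. E. Gill. Primal-dual interior methods for nonconvex nonlinear programming. *SIAM Journal on Optimization*, **8**, 1132–1152, 1998.

N. I. M. Gould and V. Simoncini. Spectral analysis of saddle point matrices with indefinite leading blocks. Technical Report RAL-TR-2008-028, Rutherford Appleton Laboratory, 2008.

G. Haeser, O. Hinder, and Y. Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. arXiv:1707.07327, 2017.

E. V. Haynsworth. Determination of the inertia of a partitioned Hermitian matrix. *Linear Algebra and its Applications*, **1**, 73–81, 1968.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49**, 263–265, 1952.

S. Mizuno, M. J. Todd, and Y. Ye. A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming. *Mathematics of Operations Research*, **20**, 135–162, 1995.
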